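# Adaptive Graph Signal Processing: A Short Proof of the LMS Mean-Square Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Di Lorenzo, Banelli, Isufi, Barbarossa and Leus on least mean squares (LMS) estimation of a bandlimited graph signal from randomly sampled vertices. Stability, steady-state error and convergence rate are read off one scalar inequality, which is iterated and summed. The proof needs no preliminary error bound, no stationary covariance matrix and no approximation. It also sharpens the theorem: the small step-size assumption becomes the explicit condition $\mu<2$, the remainders have explicit constants, and different vertices need not be sampled independently. An exactly solvable example shows that the step-size range and the upper bounds cannot be improved in general.

## I. Introduction

Measurements taken over a network can often be described by a few eigenvectors of its graph Laplacian [1]. Such a signal can be learned online from noisy readings at a small number of vertices. An LMS algorithm for this task was introduced in [2] for a fixed sampling set, a distributed version with random sampling in [3], and a normalized version in [4]. Di Lorenzo, Banelli, Isufi, Barbarossa and Leus [5] studied the centralized algorithm when each vertex is observed with a prescribed probability. Their main result [5, Theorem 1] expresses stability, mean square deviation (MSD) and convergence rate through the mean $H$ of the sampled Gram matrix $H_n$.

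The proof in [5] derives a variance relation for an arbitrary weighting matrix $\Phi$, expands the moment $\mathbb E[H_n\Phi H_n]$, and approximates it. It then makes two passes. The first, with $\Phi=I$, shows that the mean-square error is $O(\mu)$. The second, with $\Phi=H^{-1}$, uses this bound to discard a remainder.

The closest rigorous argument known to us is the simplified analysis of stochastic gradient descent by Jain et al. [6, Lemmas 2, 3, 5, 6], written for rank-one updates. It also makes two passes. It constructs the limiting covariance, bounds it crudely by a series of operators on matrices, and then refines the bound by multiplying by $H^{-1}$ and taking the trace.

The purpose of this paper is to show that one pass suffices. There are two contributions.

1. We observe that vertex sampling always satisfies $\mathbb E[H_nH^{-1}H_n]\preceq I$. Hence, in a noise-free step, the mean squared $H^{-1}$-norm of the error drops by between $\mu(2-\mu)$ and $2\mu$ times its mean squared Euclidean norm. Iterating this inequality gives stability and the rate. Summing it gives the MSD.
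2. We obtain [5, Theorem 1] in a stronger form, with two-sided bounds that hold for every $0<\mu<2$ and whose relative accuracy does not depend on the graph or the sampling probabilities.

Several ingredients are borrowed, although all are proved here. The weight $H^{-1}$ is used in [5] and [6]. It serves as a Lyapunov weight in Liu and Wright's analysis of the accelerated Kaczmarz method [7], which uses the above moment inequality for a single uniformly chosen row. Bounds on the same moment appear as hypotheses in [8] and [9]. Writing a steady-state variance as the energy of an impulse response is classical, and the orthogonal expansion we use for it is that of [6, Lemma 3]. What we add is the moment inequality for an arbitrary random sampling set, and its use to remove the first pass.

Section II fixes notation. Section III states the LMS theorem and deduces the statement of [5] from it. Section IV records the companion result for recursive least squares (RLS), Section V treats an example, and Section VI concludes. The proofs are in the appendices.

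## II. Background on Graph Signal Processing

A signal on a graph with vertices $1,\dots,N$ is a vector in $\mathbb C^N$. Fix an orthonormal graph Fourier basis and a set $\mathcal F$ of frequencies. Let $U\in\mathbb C^{N\times|\mathcal F|}$ have the corresponding basis vectors as columns. Signals in the range of $U$ are called $\mathcal F$-bandlimited. We use only the identity $U^*U=I$, where $^*$ is the conjugate transpose.

For a vertex set $\mathcal S$, the diagonal matrix $D_{\mathcal S}$ has ones at the positions in $\mathcal S$ and zeros elsewhere. We write $\|z\|_\Phi^2=z^*\Phi z$.

## III. Least Mean Squares Estimation of Graph Signals

*Assumption 1 (Bandlimited):* The unknown signal is $x^o=Us^o$.

At time $n$ one observes
$$
y_n=D_n(x^o+v_n),\qquad D_n=\operatorname{diag}(d_1[n],\dots,d_N[n]),
$$
where $d_i[n]\in\{0,1\}$ indicates whether vertex $i$ is sampled. The noise $v_n$ has mean zero and covariance $C_v=\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2)$. From an arbitrary initial vector $\hat s_0$, deterministic or square-integrable, the LMS algorithm computes
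$$
\hat s_{n+1}=\hat s_n+\mu\,U^*D_n(y_n-U\hat s_n),\qquad \hat x_n=U\hat s_n .
$$

*Assumption 2 (Independence):* The matrices $D_n$ are independent and identically distributed, with mean $P=\operatorname{diag}(p_1,\dots,p_N)$. The vectors $v_n$ are independent. The sampling process, the noise process and the initial condition are mutually independent.

This is the model of [5], except that the entries of $D_n$ may depend on one another. The error $e_n=\hat s_n-s^o$ satisfies $\|e_n\|=\|\hat x_n-x^o\|$ and
$$
e_{n+1}=(I-\mu H_n)e_n+\mu w_n, \tag{1}
$$
where $H_n=U^*D_nU$ and $w_n=U^*D_nv_n$. Put
$$
H=\mathbb E H_n=U^*PU,\qquad G=\mathbb E\,w_nw_n^*=U^*PC_vU,
$$
and let $\nu=\lambda_{\min}(H)$ and $\delta=\lambda_{\max}(H)$.

### A. Reconstruction from Sparse Sampling

Let $\mathcal Z=\{i:p_i=0\}$. The reconstruction condition of [5] is
$$
\|D_{\mathcal Z}U\|_2<1. \tag{2}
$$
If $s^*Hs=0$, then $Us$ is supported on $\mathcal Z$, so $\|D_{\mathcal Z}Us\|=\|s\|$ and (2) forces $s=0$. Since also $P\preceq I$, condition (2) gives $0<\nu\le\delta\le1$. We may therefore define
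$$
T=\operatorname{Tr}(H^{-1}G).
$$

### B. Mean-Square Performance

The MSD is $\lim_n\mathbb E\|e_n\|^2$. The convergence rate $\alpha$ is the decay factor of the transient, that is, the supremum over initial conditions of $\limsup_n(\mathbb E\|e_n\|^2)^{1/n}$ when the noise is switched off.

Theorem 1 of [5] assumes (2), and assumes that $\mu$ is small enough for its higher powers to be neglected. It makes three assertions:

- **(S1)** The algorithm is mean-square stable, from any initial condition, if $0<\mu<2\nu/\delta^2$.
- **(S2)** $\mathrm{MSD}=\frac\mu2T+O(\mu^2)$.
- **(S3)** $\alpha\simeq1-2\mu\nu$ when $\mu\ll2\nu/\delta^2$.

In the proof in [5], the small step-size assumption is used to replace $\mathbb E[H_n\Phi H_n]$ by $H\Phi H$. This amounts to studying (1) with $H_n\equiv H$ and with $w_n$ unchanged. We call that the *averaged recursion*, and we call (1) itself the *true recursion*. To cover both readings of the assumption, we treat the two recursions together.

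**Theorem 1.** *Let Assumptions 1 and 2 and condition (2) hold. Set $\kappa=1$ for the true recursion and $\kappa=\delta$ for the averaged one. Let $0<\mu<2/\kappa$ and*
$$
\rho=1-\mu(2-\kappa\mu)\nu\in[0,1).
$$
*Then the MSD exists and does not depend on the initial condition, and $\mathbb E\|e_n\|^2=\mathrm{MSD}+O(\rho^n)$. Moreover,*
$$
\frac{\mu}{2}\,T\;\le\;\mathrm{MSD}\;\le\;\frac{\mu}{2-\kappa\mu}\,T \tag{3}
$$
*and*
$$
(1-\mu\nu)^2\;\le\;\alpha\;\le\;\rho . \tag{4}
$$

**Proof.** The proof is given in Appendix A. ∎

Theorem 1 contains (S1) under either reading. For the true recursion, "small enough" can be taken to mean $\mu<2$. For the averaged recursion, the whole interval in (S1) is covered, because $2\nu/\delta^2\le2/\delta$. The small step-size assumption cannot simply be deleted from (S1), as Section V shows.

For both recursions, (3) and (4) give
$$
0\le\mathrm{MSD}-\frac\mu2T\le\frac{\kappa\mu^2\,T}{2(2-\kappa\mu)},
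\qquad
0\le\frac{\alpha-(1-2\mu\nu)}{2\mu\nu}\le\frac{\kappa\mu}{2}.
$$
The first estimate is (S2), and the second is (S3). The relative error in the second is at most $\mu/2$ for the true recursion. For the averaged recursion it is at most $\delta\mu/2\le\mu/(2\nu/\delta^2)$, the ratio that (S3) assumes to be small.

### C. Consequences for Sampling Strategies

The sampling designs of [5] use $\mu T/2$ and $1-2\mu\nu$ in place of the actual MSD and rate. Theorem 1 bounds the cost of doing so. Take any family of probability vectors satisfying (2). By (3), a minimizer of $T$ over this family has an actual MSD within a factor $2/(2-\mu)$ of the best in the family. For the value $\mu=0.1$ used in the design experiments of [5], the loss is below $5.3\%$.

Likewise, for $0<\mu<2$, the constraints
$$
\nu\ge\frac{1-\bar\alpha}{\mu(2-\mu)},\qquad T\le\frac{(2-\mu)\gamma}{\mu}
$$
guarantee $\alpha\le\bar\alpha$ and $\mathrm{MSD}\le\gamma$ for the true recursion.

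## IV. Recursive Least Squares Estimation of Graph Signals

For completeness we include the second theorem of [5]. Its original proof is already short, and Appendix B only condenses it.

Let all $\sigma_i^2>0$, let $0<\beta\le1$, and fix $\Psi_0\succeq0$ and a square-integrable initial vector $\psi_0$. The RLS estimate of $s^o$ is $\Psi_n^{-1}\psi_n$, where
$$
\Psi_n=\beta\Psi_{n-1}+U^*D_nC_v^{-1}U,\qquad
\psi_n=\beta\psi_{n-1}+U^*D_nC_v^{-1}y_n .
$$
Its error is $\Psi_n^{-1}r_n$, with $r_n=\psi_n-\Psi_ns^o$. The following modelling assumption is taken from [5].

*Assumption 3 (Ergodicity):* For all large $n$, the factor $\Psi_n^{-1}$ in the error is replaced by $(\mathbb E\Psi_n)^{-1}$.

**Theorem 2.** *Under Assumptions 1–3 and condition (2), the mean-square error of RLS converges to*
$$
\frac{1-\beta}{1+\beta}\operatorname{Tr}(M^{-1}),\qquad M=U^*PC_v^{-1}U .
$$

**Proof.** The proof is given in Appendix B. ∎

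## V. An Exactly Solvable Example

Let $\mathcal F$ contain all frequencies and let every $p_i$ be positive. Then $U$ is unitary, so $\nu=\min_ip_i$, $\delta=\max_ip_i$ and $T=\sum_i\sigma_i^2$. The true LMS recursion decouples over the vertices. The mean-square error $q_i[n]$ at vertex $i$ obeys
$$
q_i[n+1]=\bigl(1-\mu(2-\mu)p_i\bigr)\,q_i[n]+\mu^2p_i\sigma_i^2 . \tag{5}
$$
For $0<\mu<2$ this gives $\mathrm{MSD}=\mu T/(2-\mu)$ and $\alpha=\rho$. The upper bounds in (3) and (4) are therefore attained.

For $\mu\ge2$ and nonzero noise, (5) diverges. Every pair $0<\nu\le\delta\le1$ occurs in this example when $N\ge2$. Hence $0<\mu<2$ is the largest stability range for the true recursion that can be guaranteed from $\nu$ and $\delta$ alone.

For instance, if all $p_i=1/4$, then $\mu=3$ lies below $2\nu/\delta^2=8$, yet the multiplier in (5) is $7/4$. This is consistent with [5], where (S1) is asserted only under the small step-size assumption, and it shows that the assumption is needed there.

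## VI. Conclusions

The mean-square behavior of LMS on graphs follows from one dissipation inequality in the $H^{-1}$-norm. The sampling model enters through the bound $\mathbb E[H_nH^{-1}H_n]\preceq I$, which lets the first-order term absorb the second-order one. This removes both the approximation and the preliminary error bound from the original argument, and it yields explicit constants for all step-sizes below 2.

## Appendix A: Proof of Theorem 1

*Step 1: The second-order term.* We claim that, for every fixed vector $z$,
$$
\mathbb E\|H_nz\|_{H^{-1}}^2\le\kappa\|z\|^2 . \tag{6}
$$
For the averaged recursion this reads $z^*Hz\le\delta\|z\|^2$. For the true one, put $a=Uz$ and $b=UH^{-1}H_nz$. Both $b^*D_na$ and $b^*Pb$ equal $\|H_nz\|^2_{H^{-1}}$. Almost surely $d_i[n]=0$ whenever $p_i=0$, so completing the square at each vertex gives
$$
\begin{aligned}
\|H_nz\|_{H^{-1}}^2&=2b^*D_na-b^*Pb\\
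&\le\sum_{i:\,p_i>0}\bigl(2d_i[n]\,|a_i||b_i|-p_i|b_i|^2\bigr)
\le\sum_{i:\,p_i>0}\frac{d_i[n]}{p_i}\,|a_i|^2 .
\end{aligned}
$$
The last sum has mean at most $\|a\|^2=\|z\|^2$, which proves (6).

*Step 2: The recursion without noise.* Let $z_{k+1}=(I-\mu H_k)z_k$, where $z_0$ is square-integrable and independent of the sequence $(H_k)$. Write
$$
m_k=\mathbb E\|z_k\|^2,\qquad V_k=\mathbb E\|z_k\|^2_{H^{-1}},
$$
so that $\nu V_k\le m_k\le\delta V_k$. Since $H_k$ is independent of $z_k$ and $\mathbb E[H^{-1}H_k]=I$, expanding the square gives
$$
V_k-V_{k+1}=2\mu m_k-\mu^2\,\mathbb E\|H_kz_k\|^2_{H^{-1}}.
$$
Applying (6) conditionally on $z_k$, we obtain
$$
\mu(2-\kappa\mu)\,m_k\;\le\;V_k-V_{k+1}\;\le\;2\mu\,m_k . \tag{7}
$$
The left inequality and $m_k\ge\nu V_k$ give $V_{k+1}\le\rho V_k$. Here $(1-\mu\nu)^2\le\rho<1$, because $\nu\le\kappa$ and $0<\mu<2/\kappa$. Iterating shows that $V_k\to0$, so (7) telescopes. Thus
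$$
m_k\le\delta V_0\,\rho^k,\qquad
\frac{V_0}{2\mu}\le\sum_{k\ge0}m_k\le\frac{V_0}{\mu(2-\kappa\mu)} . \tag{8}
$$
In particular $\alpha\le\rho$. If $z_0$ is a unit eigenvector of $H$ for the eigenvalue $\nu$, then $m_k\ge\|\mathbb Ez_k\|^2=(1-\mu\nu)^{2k}$. This proves (4).

*Step 3: Adding the noise.* Write $m_k(z_0)$ to show the starting vector. This quantity depends on $z_0$ only through $\mathbb E\,z_0z_0^*$. With $A_k=I-\mu H_k$, recursion (1) unrolls to
$$
e_n=A_{n-1}\cdots A_0\,e_0+\mu\sum_{l=0}^{n-1}A_{n-1}\cdots A_{l+1}\,w_l .
$$
Given $e_0$ and the sampling process, the $w_l$ are independent with mean zero, so all cross terms in $\mathbb E\|e_n\|^2$ vanish. Each $w_l$ has covariance $G$ and is independent of the $n-1-l$ i.i.d. matrices that multiply it. Hence, with $w$ an independent copy of $w_0$,
$$
\mathbb E\|e_n\|^2=m_n(e_0)+\mu^2\sum_{k=0}^{n-1}m_k(w).
$$
By the first part of (8), this converges to $\mu^2\sum_{k\ge0}m_k(w)$ with error $O(\rho^n)$, whatever $e_0$ is. For $z_0=w$ we have $V_0=\operatorname{Tr}(H^{-1}G)=T$, so the second part of (8), multiplied by $\mu^2$, is (3). ∎

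## Appendix B: Proof of Theorem 2

The matrix $M\succeq H/\max_i\sigma_i^2$ is invertible. We have $r_n=\beta r_{n-1}+U^*D_nC_v^{-1}v_n$. The last term has mean zero and covariance $M$, and it is independent of $r_{n-1}$. With $a_n=\sum_{k=0}^{n-1}\beta^k$ and $b_n=\sum_{k=0}^{n-1}\beta^{2k}$, it follows that
$$
\mathbb E\Psi_n=\beta^n\Psi_0+a_nM,\qquad
\mathbb E\,r_nr_n^*=\beta^{2n}\,\mathbb E\,r_0r_0^*+b_nM .
$$
For every $0<\beta\le1$ we have $\beta^n/a_n\to0$ and $b_n/a_n^2\to(1-\beta)/(1+\beta)$. By Assumption 3, the mean-square error for large $n$ is $\operatorname{Tr}\bigl[(\mathbb E\Psi_n)^{-2}\,\mathbb E\,r_nr_n^*\bigr]$, which therefore tends to the stated limit. ∎
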